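\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A sharp threshold for the undamped modes of wave equations coupled by velocities away from the damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two wave equations with an anti-symmetric velocity coupling $\alpha\ge0$ and one damping, where the coupling and damping regions may be disjoint. We ask how strong the coupling must be to hide infinitely many modes from the damping. Let $K$ be the set of points that cannot be reached from the damping without meeting $\supp\alpha$, and assume that no ray stays in $K$ forever. If the largest integral of $\alpha$ over a ray segment in $K$ is less than $2\pi$, we prove that the undamped modes span a finite-dimensional space, and that the rest of the energy decays logarithmically for regular data. Neither region has to satisfy the geometric control condition. The constant $2\pi$ is optimal in every dimension $n\ge2$. Among smooth nonnegative radial couplings in a ball, at or above the threshold, those with infinitely many undamped modes are dense, and a generic one is strongly stable but violates any prescribed decay rate.
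\end{abstract}

\section{Introduction and Main Results}

Let $\Omega\subset\R^n$ be a smooth, bounded, connected open set. Let $P=\sum_{j,k}\partial_k(g^{jk}\partial_j)$, where $(g^{jk})$ is a real, symmetric, positive definite matrix, smooth on $\overline\Omega$. We consider the system
\begin{equation}\label{wave}
\begin{cases}
y_{tt}-Py+\alpha(x)z_t+\beta(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
z_{tt}-Pz-\alpha(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
y=z=0&\text{on }(0,+\infty)\times\partial\Omega.
\end{cases}
\end{equation}
Unless stated otherwise,
\begin{equation}\label{coef}
\alpha,\beta\in L^\infty(\Omega)\text{ are nonnegative, and each has a positive lower bound on some ball.}
\end{equation}
The two balls are unrelated.

On $\cH=(H_0^1(\Omega)\times L^2(\Omega))^2$, with the energy norm, \eqref{wave} defines a contraction semigroup. Its generator
\[
\cA(y,y^1,z,z^1)=(y^1,\ Py-\alpha z^1-\beta y^1,\ z^1,\ Pz+\alpha y^1),\qquad
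\cD(\cA)=\big((H^2\cap H_0^1)\times H_0^1\big)^2,
\]
has compact resolvent. The energy $\mathbb E(t)=\frac12\|e^{t\cA}U_0\|_\cH^2$ satisfies $\mathbb E'=-\int_\Omega\beta|y_t|^2dx$. An \emph{undamped mode} is an eigenvector of $\cA$ with a purely imaginary eigenvalue. Let $\cN$ be the closed span of the undamped modes, and $\Pi$ the orthogonal projection onto $\cN$. Then $\mathbb E(t)\to\frac12\|\Pi U_0\|_\cH^2$ (see Subsection \ref{sub:freq}), so strong stability means $\cN=\{0\}$.

Cui and Wang \cite{CW} proved logarithmic stability when $\alpha$ and $\beta$ have positive lower bounds on a common open set. They also exhibited an undamped mode, of frequency $5$, for
\begin{equation}\label{CWex}
\Omega=(0,2\pi),\qquad P=\partial_x^2,\qquad\alpha=\tfrac{24}5\,1_{(0,\pi)},\qquad\beta=1_{(\pi,2\pi)}.
\end{equation}
This example involves a single frequency and a rather large coupling. It leads us to two questions.
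\begin{itemize}
\item Can a coupling hide infinitely many modes from the damping?
\item How strong must it be to do so, and how does the energy decay when it is weaker?
\end{itemize}

The answer involves the \emph{rays}, that is, the unit speed generalized geodesics of the metric $(g^{jk})^{-1}$ in $\overline\Omega$, in the sense of Melrose and Sj\"ostrand \cite{MS}. We make the usual standing assumption that no geodesic has a contact of infinite order with $\partial\Omega$. Let $G$ be the union of those connected components of $\overline\Omega\setminus\supp\alpha$ that contain a ball on which $\beta$ has a positive lower bound, and put $K=\overline\Omega\setminus G$. We suppose that
\begin{equation}\label{nontrap}
\text{no ray }x(s),\ s\in\R,\text{ is contained in }K.
\end{equation}
Let $\alpha^*(x)=\lim_{r\to0}\|\alpha\|_{L^\infty(B(x,r)\cap\Omega)}$. This function is upper semicontinuous, dominates $\alpha$ a.e., and equals $\alpha$ if $\alpha$ is continuous. We measure the strength of the coupling by
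\begin{equation}\label{Theta}
\Theta=\sup\Big\{\int_0^\ell\alpha^*(x(s))\,ds\ \Big|\ \ell\ge0,\ x(\cdot)\text{ is a ray},\ x([0,\ell])\subset K\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{coef}, \eqref{nontrap} and $\Theta<2\pi$. Then $\dim\cN<\infty$, and there is $C>0$ such that for all $U_0\in\cD(\cA)$,
\begin{equation}\label{decay}
0\le\mathbb E(t)-\frac12\|\Pi U_0\|_\cH^2\le\frac C{\ln^2(t+2)}\|U_0\|^2_{\cD(\cA)},\qquad t\ge0.
\end{equation}
Moreover, if $\alpha$ is replaced by $s\alpha$, then $\cN=\{0\}$ for all but finitely many $s\in(0,1]$.
\end{thm}

\begin{rem}\label{rem:flat}
If $P=\Delta$ and $K\subset\Omega$, then \eqref{nontrap} is automatic, and $\Theta$ is at most the supremum of the integrals of $\alpha^*$ over straight lines. The contact assumption is then unnecessary as well, because Lemma \ref{lem:key} below can be applied in a ball containing $\overline\Omega$. For $n\ge2$ this covers two small disjoint balls placed anywhere inside any $\Omega$. The theorem also allows $K$ to touch the boundary. In \eqref{CWex} a ray crosses $K=[0,\pi]$ twice, and $\Theta=48\pi/5$.
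\end{rem}

The next theorem shows that the behavior changes at $2\pi$. Write $B_r=\{|x|<r\}$, fix $r_0\in(0,1)$, and let $\cX$ be the Fr\'echet space of real radial $C^\infty$ functions on $\R^n$ supported in $\overline B_{r_0}$. The integral of $\alpha\in\cX$ over a line at distance $p$ from the origin is
\begin{equation}\label{Xray}
X\alpha(p)=2\int_p^1\frac{\alpha(r)\,r}{\sqrt{r^2-p^2}}\,dr,\qquad0\le p<1.
\end{equation}

\begin{thm}\label{thm:sharp}
Let $n\ge2$, $\Omega=B_1$, $P=\Delta$, and let $\beta$ be as in \eqref{coef}, with $\beta=0$ in $B_{r_0}$. Set
\[
\mathcal I=\{\alpha\in\cX\setminus\{0\}\mid\dim\cN=\infty\},\qquad
\cS=\{\alpha\in\cX\mid\alpha\ge0,\ \max X\alpha\ge2\pi\}.
\]
\begin{enumerate}
\item[(i)] The closure of $\{\alpha\in\mathcal I\mid\alpha\ge0\}$ in $\cX$ is exactly $\cS$.
\item[(ii)] Let $\psi(t)>0$ tend to $0$ as $t\to+\infty$. For $\alpha$ in a residual subset of $\cS$, system \eqref{wave} is strongly stable, but $\limsup_{t\to+\infty}\mathbb E(t)/\psi(t)=+\infty$ for some $U_0\in\cD(\cA)$.
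\item[(iii)] Without the sign condition on $\alpha$ there is no threshold: $\mathcal I$ is dense in $\cX$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:ball}
In this setting, if $0\le\alpha\in\cX\setminus\{0\}$, then $K$ is a closed ball in $\Omega$, \eqref{nontrap} holds, and $\Theta=\max X\alpha$. So both the finiteness of $\dim\cN$ and the decay \eqref{decay} fail if $2\pi$ is replaced by a larger number in Theorem \ref{thm:main}. We do not claim a converse in every domain.
\end{rem}

\begin{rem}
The rate in \eqref{decay} is optimal in the same setting. The whispering gallery eigenfunctions $e_\lambda$ of $B_1$ are exponentially small on $B_{r_0}$. Hence $(0,0,e_\lambda,i\lambda e_\lambda)$ keeps half of its energy for a time of order $e^{c\lambda}$, while its normalized $\cD(\cA)$ norm is of order $\lambda$.
\end{rem}

Theorem \ref{thm:main} rests on the following resolvent estimate.

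\begin{thm}\label{thm:res}
Under the assumptions of Theorem \ref{thm:main}, there are $\lambda_0,C>0$ such that $\cA-i\lambda$ is invertible and
\begin{equation}\label{res}
\|(\cA-i\lambda)^{-1}\|_{\mathcal L(\cH)}\le Ce^{C|\lambda|}\qquad\text{for }\lambda\in\R,\ |\lambda|\ge\lambda_0.
\end{equation}
The same $\lambda_0$ works for all couplings $s\alpha$, $0<s\le1$, with $C$ depending on $s$.
\end{thm}

A smaller coupling has no undamped mode at any frequency. To state the optimal bound, define
\begin{equation}\label{kappa}
\kappa_n=\inf\Big\{\frac{\|(\Delta+\lambda^2)u\|_{L^2}}{\lambda\|u\|_{L^2}}\ \Big|\ \lambda>0,\ 0\ne u\in H_0^2(B_1)\Big\}.
\end{equation}

\begin{cor}\label{cor}
Let $n\ge2$. Then $1\le\kappa_n\le\pi$. Assume \eqref{coef}, $P=\Delta$, $\supp\alpha\subset\overline B_R\subset\Omega$, and $\beta=0$ in $B_R$. If $R\|\alpha\|_{L^\infty}<\kappa_n$, then \eqref{decay} holds with $\Pi=0$. This statement is false for every constant larger than $\kappa_n$.
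\end{cor}

\subsection{Previous results}

Logarithmic decay for one wave equation with an arbitrary open damping region goes back to Lebeau \cite{Leb}; see also Burq \cite{Burq}. For systems with one damping, most results require the two regions to overlap. This is so in Fu's logarithmic estimate \cite{Fu} for coupling by displacements. For coupling by velocities it is so in the works of Alabau-Boussouira, Wang and Yu \cite{AWY}, Kassem, Mortada, Toufayli and Wehbe \cite{KMTW}, Gerbi, Kassem, Mortada and Wehbe \cite{GKMW}, Cui and Wang \cite{CW}, and Ayechi, Khenissi and Laurent \cite{AKL}.

For disjoint regions and a small coupling by displacements, Alabau-Boussouira and L\'eautaud proved stabilization in dimension one \cite{AL12}, and controllability when both regions satisfy the geometric control condition (GCC) \cite{AL13}. On closed manifolds, Cui, Laurent and Wang \cite{CLW} reduced the high frequency observability of systems with first order coupling to the controllability of an ODE along every geodesic; see also Klein \cite{Klein}. For \eqref{wave} their criterion requires the GCC for both regions.

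The closest result to Theorem \ref{thm:main} that we know is due to Akil, Badawi and Nicaise \cite{ABN}, who treat a velocity coupling disjoint from a Kelvin--Voigt damping. In dimension one, for $\alpha=c_01_{(c_1,c_2)}$ with $|c_0|(c_2-c_1)<1$, they prove strong and polynomial stability. In higher dimension they prove strong stability, without a rate, under a geometric condition and for a coupling region that touches the boundary. We know of no earlier sharp threshold for \eqref{wave}, and of no earlier nonzero coupling $\alpha\ge0$ with infinitely many undamped modes.

\subsection{Main contribution and ideas}

The number $2\pi$ has a simple heuristic meaning. Along a ray, the amplitude of $(y,z)$ rotates through the angle $\frac12\int\alpha$. A wave that enters $K$ with $y=0$ leaves it with $y=0$ exactly when $\int\alpha\in2\pi\mathbb Z$. The value $0$ cannot be avoided without the GCC, since some rays miss the coupling. Our results say that this value is harmless when $\alpha\ge0$, whereas the value $2\pi$ is not.

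To prove Theorem \ref{thm:res}, we first propagate the smallness of $y$ from the damping through $G$. Green's formula then gives $\int\alpha|z|^2\approx\int\alpha|y|^2$. This use of the symmetry of the coupling is classical, and it is combined with a multiplier estimate in \cite{AWY,ABN}. We replace the multiplier estimate by a weighted Wirtinger inequality with constant arbitrarily close to $\Theta/2\pi$ (Lemma \ref{lem:key}). It has no remainder term, so it can be applied to exponentially small quantities. The idea of reading an optimal high frequency constant off the transport equation of a defect measure comes from Galkowski, Spence and Wunsch \cite{GSW}, who treated the unweighted outgoing resolvent. We obtain our weighted constant by testing that equation against the solution of a Riccati equation along the flow.

For Theorem \ref{thm:sharp}, we produce undamped modes as coincidences between eigenvalues of two scalar radial problems. At high frequency the coincidence condition converges in $C^1$ to the linear condition $X\alpha(p)=2\pi$. This lets us add modes one at a time without losing the earlier ones.

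\subsection{Organization of the paper}

Section \ref{sec:prel} collects the known tools. Section \ref{sec:proof} proves Theorem \ref{thm:res}, Theorem \ref{thm:main}, Corollary \ref{cor} and then the key lemma. Section \ref{sec:ex} proves Theorem \ref{thm:sharp}. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$.

\section{Preliminaries}\label{sec:prel}

\subsection{Frequency domain method}\label{sub:freq}

\begin{lem}[\cite{Burq,BD}]\label{lem:BD}
Let $B$ generate a contraction semigroup on a Hilbert space and have no spectrum on $i\R$. Then $e^{tB}U\to0$ for every $U$. If also $\|(B-i\lambda)^{-1}\|\le Ce^{C|\lambda|}$ for $\lambda\in\R$, then $\|e^{tB}U\|\le C'\|U\|_{\cD(B)}/\ln(t+2)$ for $U\in\cD(B)$.
\end{lem}

We use the classical unique continuation property: if $V\in L^\infty$, a solution of $(P+V)w=0$ in a connected open set that vanishes on a ball is zero. The next lemma holds for every real $\alpha\in L^\infty(\Omega)$.

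\begin{lem}\label{lem:modes}
(a) The spaces $\cN$ and $\cN^\perp$ are invariant under $e^{t\cA}$. The semigroup is isometric on $\cN$, and the part of $\cA$ in $\cN^\perp$ has no spectrum on $i\R$.

(b) The undamped modes are the nonzero vectors $(y,i\lambda y,z,i\lambda z)\in\cD(\cA)$, $\lambda\in\R\setminus\{0\}$, such that
\begin{equation}\label{wpm}
\beta y=0,\qquad(P+\lambda^2\pm\lambda\alpha)w_\pm=0,\qquad\text{where }w_\pm=y\mp iz.
\end{equation}
For such a mode, both $w_+$ and $w_-$ are nonzero.
\end{lem}

\begin{proof}
Write $\cA=\cA_0-\mathcal B$, where $\cA_0$ is skew-adjoint and $\mathcal BU=(0,\beta y^1,0,0)$ is bounded and nonnegative. If $\cA U=i\lambda U$, then $\langle\mathcal BU,U\rangle_\cH=0$. Hence $\mathcal BU=0$, $\cA_0U=i\lambda U$ and $\cA^*U=-i\lambda U$. Together with the compactness of the resolvent, this gives (a).

The kernel of $\cA$ is trivial. When $\beta y=0$, the eigenvalue equation reads
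\begin{equation}\label{modeeq}
(P+\lambda^2)y=i\lambda\alpha z,\qquad(P+\lambda^2)z=-i\lambda\alpha y,
\end{equation}
which is \eqref{wpm}. Finally, $w_+=-w_-$ on a ball where $\beta>0$. So if one of them is zero, both are, by unique continuation.
\end{proof}

Since $\cA$ has real coefficients, conjugation exchanges $\lambda$ and $-\lambda$. It is therefore enough to consider $\lambda>0$.

\subsection{Interpolation inequalities}

The following is a standard consequence of the interior and Dirichlet boundary interpolation inequalities of Lebeau and Robbiano \cite{LR}. One applies them to $e^{\lambda s}u(x)$ and the operator $\partial_s^2+P$, along finite chains of balls.

\begin{lem}\label{lem:LR}
Let $O\subset\overline\Omega$ be connected and relatively open, $\omega\subset O$ a ball, and $L\subset O$ a compact set. There are $C>0$ and $\theta\in(0,1)$ such that for all $\lambda\ge1$ and $u\in H^2\cap H_0^1(\Omega)$,
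\begin{equation}\label{LRloc}
\|u\|_{L^2(L)}+\|\nabla u\|_{L^2(L)}\le Ce^{C\lambda}\big(\|(P+\lambda^2)u\|_{L^2(O)}+\|u\|_{L^2(\omega)}\big)^\theta\|u\|_{H^1(\Omega)}^{1-\theta}.
\end{equation}
\end{lem}

The choice $O=L=\overline\Omega$ is allowed.

\subsection{Defect measures}

Let $\Sigma$ be the unit cosphere bundle over $\overline\Omega$, with each boundary covector identified with its reflection. It is compact, and it carries the continuous unit speed generalized geodesic flow $\varphi_s$ \cite{MS}. The rays are the projections of its orbits, and they are uniformly Lipschitz. We regard functions on $\overline\Omega$ as functions on $\Sigma$.

\begin{lem}[\cite{GSW}]\label{lem:measure}
Let $\lambda_k\to+\infty$, $u_k\in H^2\cap H_0^1(\Omega)$ and $(P+\lambda_k^2)u_k=\lambda_kf_k$, with $u_k$ and $f_k$ bounded in $L^2(\Omega)$. After passing to a subsequence, there are finite measures $\mu\ge0$ and $\mu_1$ (real) on $\Sigma$ such that, for all $a\in C(\overline\Omega)$, $q\in C(\Sigma;\R)$ and $t\in\R$,
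\begin{align}
\int a\,d\mu&=\lim_k\int_\Omega a|u_k|^2dx,\label{m1}\\
\Big|\int q\,d\mu_1\Big|&\le\Big(\int aq^2d\mu\Big)^{1/2}\limsup_k\|a^{-1/2}f_k\|\qquad\text{if }a>0\text{ on }\overline\Omega,\label{m2}\\
\int(q\circ\varphi_t-q)\,d\mu&=\int_0^t\int q\circ\varphi_s\,d\mu_1\,ds.\label{m3}
\end{align}
\end{lem}

Here $\mu$ is the semiclassical measure of $u_k$. Up to sign, $\mu_1$ is the imaginary part of the joint measure of $f_k$ and $u_k$, and \eqref{m2} is the Cauchy--Schwarz inequality for that measure. Identity \eqref{m3} is the propagation theorem, which goes back to \cite{GL,Leb} when there is no source. With a source it is formula (3.3) of \cite{GSW}, together with its extension to Dirichlet boundaries in the same paper. That argument is local and covers operators in divergence form. The flow in \cite{GSW} has speed $2$, which accounts for a factor $2$ there. When $K\subset\Omega$, as in Theorem \ref{thm:sharp} and Corollary \ref{cor}, only the interior formula is needed.

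\section{Proofs of main theorems}\label{sec:proof}

For $\eps>0$, let $K_\eps=\{x\in\overline\Omega\mid\dist(x,K)\le\eps\}$, with the Euclidean distance.

\subsection{Proof of Theorem \ref{thm:res}}

We need the following inequality, which is proved in Subsection \ref{sub:key}.

\begin{lem}\label{lem:key}
Assume \eqref{nontrap} and let $\vartheta>\Theta/2\pi$. There are $\eps>0$, $\lambda_0\ge1$ and a positive function $a\in C(\overline\Omega)$ with $a\ge\alpha^*$, such that
\begin{equation}\label{key}
\lambda\|a^{1/2}u\|\le\vartheta\,\|a^{-1/2}(P+\lambda^2)u\|
\end{equation}
for all $\lambda\ge\lambda_0$ and all $u\in H^2\cap H_0^1(\Omega)$ supported in $K_\eps$.
\end{lem}

Since $\Theta<2\pi$, we can apply the lemma with some $\vartheta<1$. Let $\lambda\ge\lambda_0$ and
\[
(\cA-i\lambda)U=F,\qquad U=(y,y^1,z,z^1)\in\cD(\cA),\quad F=(f^0,f^1,h^0,h^1),\quad\|U\|_\cH=1.
\]
We want a lower bound for $\delta=\|F\|_\cH$, so we may assume $\delta\le1$. Call a nonnegative quantity \emph{negligible} if it is at most $Ce^{C\lambda}\delta^\theta$, for some $C,\theta>0$ independent of $\lambda$ and $U$. Negligible quantities are stable under sums, positive powers and multiplication by $Ce^{C\lambda}$.

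We have $y^1=i\lambda y+f^0$, $z^1=i\lambda z+h^0$ and
\begin{equation}\label{sys}
(P+\lambda^2)y=i\lambda\alpha z+F^0,\qquad(P+\lambda^2)z=-i\lambda\alpha y+F^1,
\end{equation}
where
\[
F^0=\beta y^1+f^1+i\lambda f^0+\alpha h^0,\qquad F^1=h^1+i\lambda h^0-\alpha f^0.
\]
Since $\int_\Omega\beta|y^1|^2dx=-\operatorname{Re}\langle F,U\rangle_\cH\le\delta$, the norms $\|F^0\|$, $\|F^1\|$ and $\|\beta^{1/2}y\|$ are negligible.

Choose $\chi\in C^\infty(\overline\Omega;[0,1])$, supported in $K_\eps$ and equal to $1$ near $K$. The compact set $\supp\nabla\chi\subset G$ meets finitely many components of $G$. In each of them $\alpha=0$, and there is a ball $\omega$ for which $\|y\|_{L^2(\omega)}$ is negligible. By \eqref{LRloc}, $\|[P,\chi]y\|$ is negligible. Since $\chi\alpha=\alpha$, the function $u=\chi y$ satisfies
\begin{equation}\label{ueq}
(P+\lambda^2)u=i\lambda\alpha z+H,\qquad H=\chi F^0+[P,\chi]y,
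\end{equation}
and $\|H\|$ is negligible.

Green's formula $\langle(P+\lambda^2)u,z\rangle=\langle u,(P+\lambda^2)z\rangle$ gives
\[
i\lambda\int_\Omega\alpha|z|^2dx+\langle H,z\rangle=i\lambda\int_\Omega\alpha|y|^2dx+\langle u,F^1\rangle.
\]
Therefore
\begin{equation}\label{first}
\|\alpha^{1/2}z\|\le\|\alpha^{1/2}y\|+C(\|H\|+\|F^1\|)^{1/2}.
\end{equation}
On the other hand, \eqref{key}, \eqref{ueq} and $0\le\alpha\le a$ give
\begin{equation}\label{second}
\|\alpha^{1/2}y\|\le\|a^{1/2}u\|\le\vartheta\|a^{-1/2}\alpha z\|+C\|H\|\le\vartheta\|\alpha^{1/2}z\|+C\|H\|.
\end{equation}
As $\vartheta<1$, these two inequalities show that $\|\alpha^{1/2}y\|$ and $\|\alpha^{1/2}z\|$ are negligible.

Both right-hand sides in \eqref{sys} are now negligible in $L^2(\Omega)$. By \eqref{coef}, each of $y$ and $z$ has a negligible $L^2$ norm on some ball. Lemma \ref{lem:LR} with $O=L=\overline\Omega$ shows that $\|y\|_{H^1}$ and $\|z\|_{H^1}$ are negligible, and then so are $\|y^1\|$ and $\|z^1\|$. Thus
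\[
1=\|U\|_\cH\le Ce^{C\lambda}\delta^\theta.
\]
Hence $\cA-i\lambda$ is injective. It is invertible because $\cA$ has compact resolvent, and \eqref{res} follows. For the coupling $s\alpha$, $0<s\le1$, the set $K$ is unchanged and $s\alpha\le a$, so the argument applies with the same $\lambda_0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem \ref{thm:res}, the imaginary eigenvalues of $\cA$ lie in a bounded set. The resolvent is compact, so $\dim\cN<\infty$. By Lemma \ref{lem:modes}(a) and \eqref{res}, the part of $\cA$ in $\cN^\perp$ satisfies all the hypotheses of Lemma \ref{lem:BD}. Since $\Pi$ commutes with $\cA$ and
\[
2\mathbb E(t)=\|\Pi U_0\|_\cH^2+\|e^{t\cA}(I-\Pi)U_0\|_\cH^2,
\]
we obtain \eqref{decay}.

For the last assertion, let $E_j(\sigma)$ be the $j$-th Dirichlet eigenvalue of $-P-\sigma\alpha$. No eigenfunction vanishes on a ball, so the min-max principle shows that $E_j$ is strictly decreasing in $\sigma$. Suppose that the coupling $s\alpha$, $0<s\le1$, has an undamped mode of frequency $\lambda>0$. Then $\lambda<\lambda_0$, and Lemma \ref{lem:modes}(b) gives indices $j,k$ with
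\[
E_j(\sigma)=E_k(-\sigma)=\lambda^2,\qquad\sigma=\lambda s.
\]
Both $E_j(0)$ and $E_k(0)$ are at most $\lambda_0^2+\lambda_0\|\alpha\|_{L^\infty}$, so only finitely many pairs $(j,k)$ can occur. For each pair, $E_j(\sigma)=E_k(-\sigma)$ has at most one solution $\sigma$, and this solution determines $\lambda$ and $s$. \qed

\subsection{Proof of Corollary \ref{cor}}

For real $u\in C_c^\infty(B_1)$, set $Mu=x\cdot\nabla u+\frac{n-1}2u$. Integration by parts gives, with norms in $L^2(B_1)$,
\[
-2\langle(\Delta+\lambda^2)u,Mu\rangle=\|\nabla u\|^2+\lambda^2\|u\|^2,\qquad
\|Mu\|^2=\|x\cdot\nabla u\|^2-\frac{n^2-1}4\|u\|^2\le\|\nabla u\|^2.
\]
Hence $\lambda\|u\|\le\|(\Delta+\lambda^2)u\|$, so $\kappa_n\ge1$. Next take $u=e^{i\lambda x_1}b(x)$ with $b\in C_c^\infty(B_1)$, and let $\lambda\to\infty$. This gives $\kappa_n\le2\|\partial_1b\|/\|b\|$. Concentrating $b$ near the $x_1$-axis, with a profile close to $\cos(\pi x_1/2)$, yields $\kappa_n\le\pi$.

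Now let $R\|\alpha\|_{L^\infty}<\kappa_n$. The set $\overline\Omega\setminus\overline B_R$ is connected, so $K\subset\overline B_R$ and $\Theta\le2R\|\alpha\|_{L^\infty}<2\pi$. Thus \eqref{decay} holds (see Remark \ref{rem:flat}). For an undamped mode, unique continuation gives $y=0$ outside $B_R$, so $y\in H_0^2(B_R)$. Green's formula and \eqref{modeeq} give $\int\alpha|z|^2=\int\alpha|y|^2$. Rescaling \eqref{kappa}, we find
\[
\frac{\kappa_n}R\lambda\|y\|\le\|(\Delta+\lambda^2)y\|=\lambda\|\alpha z\|\le\lambda\|\alpha\|_{L^\infty}\|y\|.
\]
So $y=0$. Then $\alpha z=0$, and $z=0$ by unique continuation. Hence $\Pi=0$.

For the optimality we use a fourth order variational problem, as is done for interior transmission eigenvalues \cite{PS}. Given $\kappa'>\kappa_n$, choose $\lambda$ such that the infimum over $u$ in \eqref{kappa} is a number $\kappa<\kappa'$. It is attained, by Rellich's theorem. The minimizers are the nonzero solutions in $H_0^2(B_1)$ of
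\[
(\Delta+\lambda^2)^2u=\kappa^2\lambda^2u.
\]
Projecting on a spherical harmonic $Y$, we may take $u=u_0(r)Y$. Then $v=(\Delta+\lambda^2)u/(\kappa\lambda)$ has the form $v_0(r)Y$, and it is smooth up to $r=1$. Extend $u$ by zero. Extend $v_0$ in a $C^1$ way so that $(\Delta+\lambda^2)v=0$ for $r>1$. Solutions of Bessel's equation oscillate, so $v_0(R_1)=0$ for some $R_1>1$. For $\Omega=B_{R_1}$, $\alpha=\kappa1_{B_1}$ and $\beta=1_{\Omega\setminus B_1}$, the pair $(y,z)=(u,-iv)$ satisfies \eqref{modeeq} and $\beta y=0$. It gives an undamped mode with $R=1$ and $\|\alpha\|_{L^\infty}<\kappa'$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{sub:key}

Fix numbers $\Theta<\Theta_1<\Theta_2<2\pi\vartheta$.

\medskip
\noindent{\bf Step 1.} We choose $\eps$ and the weight $a$.

There are $\eps_0,T>0$ such that no ray stays in $K_{2\eps_0}$ during a closed time interval of length $T$. Otherwise, for each $k$, some ray would stay in $K_{1/k}$ for $|s|\le k$. By compactness of $\Sigma$ and continuity of the flow, a limit of these rays would contradict \eqref{nontrap}.

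The functions
\[
a_\eps(x)=\eps+\max_{x'\in\overline\Omega}\big(\alpha^*(x')-|x-x'|/\eps\big)
\]
are continuous and positive, and they decrease pointwise to $\alpha^*$ as $\eps\downarrow0$. We claim that for some $\eps\le\eps_0$,
\begin{equation}\label{seg}
\int_0^\ell a_\eps(x(s))\,ds\le\Theta_1\qquad\text{for every ray with }x([0,\ell])\subset K_{2\eps}.
\end{equation}
If not, take counterexamples with $\eps_k\to0$. Their lengths are less than $T$, so a subsequence converges to a ray segment in $K$. By monotonicity in $\eps$, the integral of each fixed $a_\eps$ over this segment is at least $\Theta_1$. Letting $\eps\downarrow0$ gives $\Theta\ge\Theta_1$, a contradiction. We fix $\eps$ as in \eqref{seg} and set $a=a_\eps$.

\medskip
\noindent{\bf Step 2.} We construct $\phi\in C(\Sigma)$, with a continuous derivative $\dot\phi$ along the flow, such that
\begin{equation}\label{clock}
0<\phi<\Theta_2\ \text{ on }\Sigma,\qquad\dot\phi=a\ \text{ over }K_\eps.
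\end{equation}
This function accumulates $a$ while the ray is in $K_\eps$, and relaxes quickly once the ray is away from $K_\eps$. Let $\zeta=\dist(\cdot,K_\eps)$ and $N>0$. For $\varrho\in\Sigma$, with ray $x(\cdot)$, define
\[
\phi(\varrho)=\int_0^\infty a(x(-s))\exp\Big(-N\int_0^s\zeta(x(-\sigma))\,d\sigma\Big)ds.
\]
Let $s_0=\inf\{s\ge0\mid x(-s)\notin K_{2\eps}\}$. Then $s_0\le T$, and by \eqref{seg} the part of the integral over $[0,s_0]$ is at most $\Theta_1$.

We have $\zeta(x(-s))\ge\eps$ at $s=s_0$, and also at some point of every closed interval of length $T$. Since rays are uniformly Lipschitz, $\zeta\ge\eps/2$ during a fixed time after each such point. Hence there is $c>0$, independent of $\varrho$, with
\[
\int_{s_0}^s\zeta(x(-\sigma))\,d\sigma\ge c(s-s_0)\qquad\text{for }s\ge s_0.
\]
So the integral defining $\phi$ converges uniformly, $\phi$ is continuous, and
\[
0<\phi\le\Theta_1+\frac{\max a}{cN}<\Theta_2
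\]
for $N$ large. Finally,
\[
\phi(\varphi_t\varrho)=\int_{-\infty}^ta(x(s))\exp\Big(-N\int_s^t\zeta(x(\sigma))\,d\sigma\Big)ds.
\]
Thus $\dot\phi=a-N\zeta\phi$, which proves \eqref{clock}.

\medskip
\noindent{\bf Step 3.} We prove \eqref{key}.

By \eqref{clock}, the function $q=-\cot(\pi\phi/\Theta_2)$ is continuous on $\Sigma$, has a continuous derivative along the flow, and solves the Riccati equation
\begin{equation}\label{ric}
\dot q=\frac\pi{\Theta_2}\,a\,(1+q^2)\qquad\text{over }K_\eps.
\end{equation}
Suppose that \eqref{key} fails for arbitrarily large $\lambda$. Then there are $\lambda_k\to+\infty$ and $u_k\in H^2\cap H_0^1(\Omega)$, supported in $K_\eps$, with
\[
(P+\lambda_k^2)u_k=\lambda_kf_k,\qquad\|a^{1/2}u_k\|=1,\qquad\|a^{-1/2}f_k\|\le1/\vartheta.
\]
Let $\mu,\mu_1$ be given by Lemma \ref{lem:measure}. By \eqref{m1}, $\mu$ is concentrated over $K_\eps$ and $\int a\,d\mu=1$. Dividing \eqref{m3} by $t$ and letting $t\to0$ gives $\int\dot q\,d\mu=\int q\,d\mu_1$. Put $J=(\int aq^2d\mu)^{1/2}$. From \eqref{ric} and \eqref{m2},
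\[
\frac\pi{\Theta_2}(1+J^2)=\int\dot q\,d\mu=\int q\,d\mu_1\le\frac J\vartheta\le\frac{1+J^2}{2\vartheta}.
\]
Hence $2\pi\vartheta\le\Theta_2$, contrary to the choice of $\Theta_2$. \qed

\section{Radial couplings at and above the threshold}\label{sec:ex}

In this section we work in the setting of Theorem \ref{thm:sharp} and prove that theorem.

\subsection{The radial frequencies}

Fix a real normalized spherical harmonic $Y$ of degree $k\ge0$, and let $\nu=k+(n-2)/2$. For $\gamma\in\cX$ and $w=r^{-(n-1)/2}u(r)Y\in H^2\cap H_0^1(B_1)$, the equation $(\Delta+\lambda^2+\lambda\gamma)w=0$ becomes
\begin{equation}\label{ode}
u''+\lambda^2Qu=0,\quad u(1)=0,\qquad Q(r)=1+\frac{\gamma(r)}\lambda-\frac{\nu^2-1/4}{\lambda^2r^2}.
\end{equation}
We take $u$ real, with $\int_0^1u^2dr=1$.

For a bounded real radial $V$, let $E_{\nu,j}(V)$ be the $j$-th Dirichlet eigenvalue of $-\Delta-V$ on functions of this form. It is simple, so it depends smoothly on $V$ in the sup norm. The function $\lambda\mapsto\lambda^2-E_{\nu,j}(\lambda\gamma)$ is negative at $0$ and positive for large $\lambda$. At a positive zero its derivative is
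\[
2\lambda+\int_0^1\gamma u^2dr=\lambda+\lambda^{-1}\|\nabla w\|^2\ge\lambda.
\]
Hence it has exactly one positive zero, which we denote by $\lambda_{\nu,j}(\gamma)$. By the implicit function theorem, $\lambda_{\nu,j}$ is $C^1$ for the sup norm, and
\begin{equation}\label{HF}
d\lambda_{\nu,j}(\gamma)[\eta]=-\frac{\lambda\int_0^1\eta u^2dr}{2\lambda+\int_0^1\gamma u^2dr},\qquad
|\lambda_{\nu,j}(\gamma)-\lambda_{\nu,j}(0)|\le\|\gamma\|_{L^\infty}.
\end{equation}

\begin{lem}\label{lem:coinc}
If $\alpha\in\cX$ and $\lambda_{\nu,j'}(\alpha)=\lambda_{\nu,j}(-\alpha)$, then \eqref{wave} has an undamped mode with angular part $Y$.
\end{lem}

\begin{proof}
Let $w_+,w_-$ be the two eigenfunctions. On $(r_0,1)$ their radial parts are nonzero solutions of the same second order ODE, and both vanish at $r=1$. After multiplying $w_-$ by a constant, we have $w_+=-w_-$ there. Then $y=(w_++w_-)/2$ and $z=(w_--w_+)/(2i)$ satisfy \eqref{wpm}, since $\beta=0$ in $B_{r_0}$.
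\end{proof}

\begin{lem}\label{lem:asym}
Fix $p\in(0,1)$ and $l\in\{0,1\}$. Let $j=j(\nu)$ be the first index with $\lambda_{\nu,j}(0)\ge\nu/p$. As $\nu\to\infty$,
\begin{equation}\label{Dnu}
D_\nu(\alpha):=\lambda_{\nu,j+l}(\alpha)-\lambda_{\nu,j}(-\alpha)\longrightarrow\frac{2\pi l-X\alpha(p)}{2\sqrt{1-p^2}},
\end{equation}
in $C^1$ on bounded subsets of each finite-dimensional subspace of $\cX$.
\end{lem}

\begin{proof}
{\bf Step 1.} We treat $\alpha=0$. The numbers $\lambda_{\nu,j}(0)$ are the positive zeros of $\sqrt xJ_\nu(x)$, which solves $f''+(1-(\nu^2-1/4)/x^2)f=0$. The coefficient is at least $1-p^2$ for $x\ge\nu/p$. It tends to $1-p^2$ uniformly on $[\nu/p,\nu/p+C]$, for each fixed $C$. Sturm's comparison theorem gives
\[
\lambda_{\nu,j}(0)=\nu/p+O(1),\qquad\lambda_{\nu,j+1}(0)-\lambda_{\nu,j}(0)\to\pi/\sqrt{1-p^2}.
\]
This is \eqref{Dnu} at $\alpha=0$.

{\bf Step 2.} We find the limit of $u^2dr$. Let $\gamma=\gamma_\nu$ be bounded in $C^1$, and let $\lambda$ be $\lambda_{\nu,j}(\gamma)$ or $\lambda_{\nu,j+1}(\gamma)$. By Step 1 and \eqref{HF}, $\nu/\lambda\to p$. So $Q\to Q_0=1-p^2/r^2$ in $C^1_{\rm loc}((0,1])$. Let $m$ be a weak limit point of the probability measures $u^2dr$ on $[0,1]$. By \eqref{ode}, $v=u^2$ satisfies
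\begin{equation}\label{square}
\lambda^{-2}v''+2Qv=2\lambda^{-2}(u')^2,\qquad\lambda^{-2}v'''+4(Qv)'-2Q'v=0.
\end{equation}
Passing to the limit in distributions on $(0,1)$, we get
\begin{equation}\label{limit}
Q_0m\ge0,\qquad2(Q_0m)'=Q_0'm.
\end{equation}
Thus $m=0$ on $(0,p)$, and $m=cQ_0^{-1/2}dr$ on $(p,1)$ for a constant $c$. It follows that $Q_0m$ is the absolutely continuous function $cQ_0^{1/2}1_{(p,1)}$. Since $Q_0'(p)\ne0$, \eqref{limit} excludes an atom of $m$ at $p$.

There is no atom at $0$, because $\int_0^1Qu^2dr=\lambda^{-2}\int_0^1(u')^2dr\ge0$ implies that $\int_0^1r^{-2}u^2dr$ is bounded.

To exclude an atom at $1$, note that $Q$ has a positive lower bound on $[(1+p)/2,1]$ for large $\nu$. There the function $e=u^2+(u')^2/(\lambda^2Q)$ satisfies $|e'|\le Ce$. Testing the first identity in \eqref{square} with a cutoff function bounds the integral of $e$ over a fixed interior subinterval. By Gronwall's lemma, $u^2\le e\le C$ on $[(1+p)/2,1]$.

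Since $m$ has mass one, we conclude that
\[
m=\frac{1_{(p,1)}(r)}{\sqrt{1-p^2}}\,\frac{r\,dr}{\sqrt{r^2-p^2}}.
\]

{\bf Step 3.} We pass to the derivatives. By Step 2, \eqref{Xray} and \eqref{HF}, both $d\lambda_{\nu,j}(\gamma)[\eta]$ and $d\lambda_{\nu,j+1}(\gamma)[\eta]$ tend to $-X\eta(p)/(4\sqrt{1-p^2})$, for each $\eta\in\cX$. The sequence $\gamma_\nu$ was arbitrary, so the convergence is uniform for $\gamma$ bounded in $C^1$. Hence
\[
dD_\nu(\alpha)[\eta]=d\lambda_{\nu,j+l}(\alpha)[\eta]+d\lambda_{\nu,j}(-\alpha)[\eta]\longrightarrow-\frac{X\eta(p)}{2\sqrt{1-p^2}},
\]
with the same uniformity. Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\noindent{\bf Step 1.} We set up an induction. Let $\cX_0$ consist of the elements of $\cX$ with compact support in $\{0<|x|<r_0\}$, and let
\[
\cO_1=\{\alpha\in\cX\mid\alpha>0\text{ in }B_{r_0},\ \max X\alpha>2\pi\},\qquad
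\cO_0=\{\alpha\in\cX\mid\supp\alpha\subset B_{r_0}\}.
\]
The closure of $\cO_1$ is $\cS$, as one sees by adding small multiples of $1_{B_{r_0}}e^{-1/(r_0^2-|x|^2)}$. The closure of $\cO_0$ is $\cX$, by dilation.

Let $l\in\{0,1\}$ and $\alpha\in\cO_l$. We will use two facts. First, $\alpha+\eta\in\cO_l$ for all small $\eta$ in any fixed finite-dimensional subspace of $\cX_0$. Second, there is $p\in(0,r_0)$ with
\begin{equation}\label{resonant}
X\alpha(p)=2\pi l.
\end{equation}
For $l=1$ this holds because $X\alpha$ is continuous and vanishes at $r_0$. For $l=0$, take $p$ close to $r_0$.

Fix a complete metric on $\cX$, a number $\eps>0$ and $\alpha_0\in\cO_l$. We construct $\alpha_N\in\cO_l$ and functions
\[
D^N(\alpha)=\lambda_{\nu_N,j_N+l}(\alpha)-\lambda_{\nu_N,j_N}(-\alpha),\qquad\nu_1<\nu_2<\cdots,
\]
such that $\dist(\alpha_N,\alpha_{N-1})<2^{-N}\eps$ and the following property holds.
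\begin{quote}
$(\mathrm H_N)$\quad The functions $D^1,\dots,D^N$ vanish at $\alpha_N$, and their differentials at $\alpha_N$ are linearly independent on $\cX_0$.
\end{quote}
The property $(\mathrm H_0)$ is empty.

\medskip
\noindent{\bf Step 2.} We add one mode. Assume $(\mathrm H_N)$, choose $p$ as in \eqref{resonant} for $\alpha_N$, and let $D_\nu$ be given by \eqref{Dnu}. By \eqref{HF}, each $dD^i(\alpha_N)$ is integration against a function of $r$ that is bounded near $p$. The density of the functional $\eta\mapsto X\eta(p)$ is unbounded near $p\in(0,r_0)$. So these $N+1$ functionals are linearly independent on $\cX_0$. Choose a subspace $\mathcal V\subset\cX_0$ of dimension $N+1$ on which they remain independent, and define
\[
\Phi_\nu:\mathcal V\to\R^{N+1},\qquad\Phi_\nu(\eta)=(D^1,\dots,D^N,D_\nu)(\alpha_N+\eta).
\]
By Lemma \ref{lem:asym}, $\Phi_\nu$ converges in $C^1$ near $0$ to a map $\Phi$ with $\Phi(0)=0$ and $d\Phi(0)$ invertible.

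For large $\nu$, the map $\eta\mapsto\eta-d\Phi(0)^{-1}\Phi_\nu(\eta)$ is therefore a $\frac12$-contraction of a fixed small ball into itself. Its fixed point $\eta_\nu$ is a zero of $\Phi_\nu$, the differential $d\Phi_\nu(\eta_\nu)$ is invertible, and
\[
|\eta_\nu|\le2|d\Phi(0)^{-1}\Phi_\nu(0)|\to0.
\]
For $\nu$ large enough, $\alpha_{N+1}=\alpha_N+\eta_\nu$ and $D^{N+1}=D_\nu$ have all the required properties.

\medskip
\noindent{\bf Step 3.} We prove (i) and (iii). The sequence $\alpha_N$ converges to some $\alpha_\infty\in\overline{\cO_l}$, within distance $\eps$ of $\alpha_0$. By continuity, $D^i(\alpha_\infty)=0$ for every $i$. Lemma \ref{lem:coinc} gives undamped modes in infinitely many different degrees of spherical harmonics, so $\dim\cN=\infty$. If $\alpha_0\ne0$ and $\eps$ is small, then $\alpha_\infty\ne0$, and hence $\alpha_\infty\in\mathcal I$.

For $l=0$ this proves (iii). For $l=1$ it shows that $\mathcal I\cap\cS$ is dense in $\cS$. Conversely, by Theorem \ref{thm:main} and Remark \ref{rem:ball}, every nonnegative element of $\mathcal I$ lies in the closed set $\cS$. This proves (i).

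\medskip
\noindent{\bf Step 4.} We prove (ii). The set $\cS$ is a complete metric space. Suppose that $\alpha\in\cS$ has an undamped mode. By Lemma \ref{lem:modes}(b) and projection on spherical harmonics, $\alpha$ belongs to one of the countably many closed sets
\[
\{\alpha\in\cS\mid\lambda_{\nu',j'}(\alpha)=\lambda_{\nu,j}(-\alpha)\}.
\]
Each of these sets has empty interior in $\cS$. Indeed, $s\alpha\in\cS$ for $s\ge1$, and $\lambda_{\nu',j'}(s\alpha)-\lambda_{\nu,j}(-s\alpha)$ is strictly decreasing in $s$ by \eqref{HF}. So strong stability holds on a residual subset of $\cS$.

The space $\cD=\cD(\cA)$, with its Sobolev norm, does not depend on $\alpha$. For $k\ge1$, let
\[
\mathcal U_k=\big\{\alpha\in\cS\ \big|\ \|e^{t\cA}\|^2_{\mathcal L(\cD,\cH)}>k\psi(t)\text{ for some }t>k\big\}.
\]
By Duhamel's formula, $e^{t\cA}$ depends continuously on $\alpha\in L^\infty$ in operator norm, so $\mathcal U_k$ is open. It contains every $\alpha\in\cS$ with an undamped mode, so it is dense by (i). For $\alpha\in\bigcap_k\mathcal U_k$, there are $t_k\to+\infty$ such that the operators $\psi(t_k)^{-1/2}e^{t_k\cA}$ are unbounded in $\mathcal L(\cD,\cH)$. The uniform boundedness principle gives $U_0\in\cD$ with $\sup_k\mathbb E(t_k)/\psi(t_k)=+\infty$. Intersecting the two residual sets proves (ii). \qed

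\end{document}
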